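# The Limits of Penalized Likelihood for Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency theory of the logistic Group Lasso with bounded predictors allows about $\sqrt{n/\log G}$ active groups, where $n$ is the sample size and $G$ the number of groups. We show that no other penalty attains the optimal rate beyond this point. We study the mean squared error of the linear predictor in well-specified models with bounded log-odds, bounded group sizes and design eigenvalues bounded away from zero. Let $G\ge n^2$, and let the number $s$ of active groups be at most a small multiple of $n/(\log G)^4$. The minimax rate is then $r_n=s\log G/n$. Among all penalties that do not depend on the sample or the design, convex or not, the best worst-case rate of a global optimizer is exactly
$$\min\{r_n+s^3(\log G)^2/n^2,\ 1\}.$$
The same holds for posterior contraction under all such priors. None of these procedures is uniformly consistent once $s$ reaches the order $(n/\log G)^{2/3}$. If the penalty or prior may depend on the population second moments of the design, the exact rate is obtained on replacing $1$ by $\sqrt{r_n}$. We also treat unbalanced predictors and oracle choice among finitely many penalties.

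**Keywords:** Best subset selection, Group Lasso, High-dimensional logistic regression, Minimax rate, Nonconvex penalty, Posterior contraction.

## 1 Introduction

A high-dimensional logistic regression is usually fitted by minimizing
$$S_J(\beta)=-\ell(\beta)+J(\beta),\tag{1.1}$$
where $\ell$ is the log-likelihood and $J$ is a penalty. The Lasso, the Group Lasso, folded concave penalties and information criteria all have this form. Bayesian methods use the same likelihood, with a prior in place of $J$.

Meier *et al.* (2008) gave a consistency theory for the logistic Group Lasso which asks of the design only boundedness and a non-singular second moment matrix. Such assumptions suit categorical predictors and their interactions, whose linear combinations can be far from sub-Gaussian. Their condition (A4) requires
$$F_n=s^2L_n^2\log G$$
to be small, where $nL_n^2$ bounds the squared length of a group of predictors. In the balanced case $L_n^2\asymp1/n$, this means $s\lesssim\sqrt{n/\log G}$.

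Restrictions of this kind recur in the theory of the Lasso (van de Geer, 2008; Bach, 2010) and of sparse posteriors (Atchadé, 2017; Jeong and Ghosal, 2021; Lee *et al.*, 2024; Li and Lu, 2026). They can be avoided for sub-Gaussian designs (Negahban *et al.*, 2012; Alquier *et al.*, 2019), or by constraining the fitted log-odds at the observed design points (Abramovich and Grinshtein, 2016). They are absent for $\ell_0$-constrained least squares (Raskutti *et al.*, 2011). One might therefore expect a better penalty, or a better proof, to remove (A4).

This article shows that neither can. Under the assumptions of Theorem 2.1 below, the best possible penalty or prior has the minimax rate multiplied by $1+F_n$, until the error reaches a ceiling that we also determine. Thus the quantity in (A4) is the exact cost of using the likelihood. The lower bound covers global optimizers of (1.1) for every penalty that does not depend on the sample. It assumes no convexity, separability, symmetry or continuity.

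The closest lower bounds known to us concern least squares and restrict the penalty. Zhang *et al.* (2017) treat local minima for coordinate-separable penalties on ill-conditioned designs. Bellec (2018) and Celentano and Montanari (2022) treat convex penalties. Our bound applies to best subset selection as well, and a version of it holds for $G=n$ with identity covariance. One ingredient of the proof is that accurate sparse estimators must be biased, a phenomenon studied by Bellec (2018) and by Derumigny and Schmidt-Hieber (2023). We quantify it by the second moment method of sparse detection (Ingster *et al.*, 2010). The new step is a family of designs which amplifies this bias, and on which one set of responses defeats any given penalty.

Section 2 contains the model and the results. Section 3 explains the construction behind the lower bound, and Section 4 discusses its scope. The proofs are in the Appendix.

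## 2 Penalized Logistic Likelihood

### 2.1 Model Setup

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(x,y)\in\mathbb R^p\times\{0,1\}$. The predictor consists of $G$ groups $x_g\in\mathbb R^{df_g}$, with given sizes $df_g\le df_{\max}$. Put
$$\eta_\beta(x)=\beta_0+\sum_{g=1}^Gx_g^T\beta_g,\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad \ell(\beta)=\sum_{i=1}^n\Big[y_i\eta_\beta(x_i)-\log\{1+e^{\eta_\beta(x_i)}\}\Big].$$
Let $N(\beta)$ count the groups with $\beta_g\ne0$, and let $\Sigma$ be the second moment matrix of $(1,x^T)^T$. We denote by $\mathcal P$ the class of laws for which $\mathbb P[y=1\mid x]=\sigma\{\eta_{\beta^0}(x)\}$, $N(\beta^0)\le s$, and the following hold.

**(A1)** $\epsilon\le\sigma\{\eta_{\beta^0}(x)\}\le1-\epsilon$ almost surely.

**(A2)** The smallest eigenvalue of $\Sigma$ is at least $\nu^2$.

**(A3)** $\mathbb E[x_gx_g^T]=I_{df_g}$ and $x_g^Tx_g\le nL_n^2$ almost surely, for all $g$.

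These are the assumptions of Meier *et al.* (2008), with the intercept included in (A2). We also use their loss,
$$d^2(\beta,\beta^0)=\mathbb E_x|\eta_\beta(x)-\eta_{\beta^0}(x)|^2 .$$
Throughout, $3\le n\le G$, $s\ge1$, $0<\epsilon\le1/4$, $0<\nu\le1/2$ and $nL_n^2\ge100\,df_{\max}$. We write
$$r_n=\frac{s\log G}n,\qquad F_n=s^2L_n^2\log G .$$

A *likelihood procedure* is one of the following.

* A penalty $J:\mathbb R^{p+1}\to[0,\infty]$, not identically infinite. Its output is any $\widehat\beta$ with $S_J(\widehat\beta)\le\inf S_J+1$.
* A prior probability $\Pi$ on $\mathbb R^{p+1}$. Its output $\widehat\beta$ is a draw from the posterior $\Pi(\cdot\mid\text{data})\propto e^{\ell}\,\Pi$.

The procedure is *fixed* if $J$ or $\Pi$ depends only on $n$, the group structure and $s,\epsilon,\nu,L_n$. It is *$\Sigma$-dependent* if it may depend on $\Sigma$ as well. In neither case may $J$ or $\Pi$ depend on the sample.

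### 2.2 Exact Rates

We say that a class of estimators has *exact rate* $R_n$ if two statements hold. First, for every member there is a law in $\mathcal P$ under which $d^2(\widehat\beta,\beta^0)\ge cR_n$ with probability at least $1/2$. Second, some member satisfies $d^2(\widehat\beta,\beta^0)\le CR_n$ with probability at least $1-3/G$ under every law in $\mathcal P$.

**Theorem 2.1.** *There are constants $c,C>0$, depending only on $\epsilon,\nu,df_{\max}$, such that the following holds. Assume that $G\ge n^2$ and*
$$sL_n^2(\log G)^4\le c.\tag{2.1}$$

*(a) The class of all estimators has exact rate $r_n$.*

*(b) The fixed likelihood procedures have exact rate $\min\{r_n(1+F_n),\,1\}$.*

*(c) The $\Sigma$-dependent likelihood procedures have exact rate $\min\{r_n(1+F_n),\,\sqrt{r_n}\}$.*

*In (b) and (c) the rate is attained both by a penalty and by a prior.*

Along sequences satisfying these assumptions, a likelihood procedure can therefore be rate-optimal if and only if $F_n=O(1)$. A fixed one can be uniformly consistent if and only if $r_nF_n\to0$. Table 1 shows the balanced case.

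| Sparsity | All estimators | $\Sigma$-dependent procedures | Fixed procedures |
|---|---|---|---|
| $s\le\tilde n^{1/2}$ | $s/\tilde n$ | $s/\tilde n$ | $s/\tilde n$ |
| $\tilde n^{1/2}\le s\le\tilde n^{3/5}$ | $s/\tilde n$ | $s^3/\tilde n^2$ | $s^3/\tilde n^2$ |
| $\tilde n^{3/5}\le s\le\tilde n^{2/3}$ | $s/\tilde n$ | $\sqrt{s/\tilde n}$ | $s^3/\tilde n^2$ |
| $\tilde n^{2/3}\le s$ | $s/\tilde n$ | $\sqrt{s/\tilde n}$ | $1$ |

Table 1: Exact rates for $L_n^2\asymp1/n$ under the assumptions of Theorem 2.1, with $\tilde n=n/\log G$.

### 2.3 The Lower Bound

The next theorem is the main step. It holds for all $G\ge n$, and it applies to many procedures at once.

**Theorem 2.2.** *There are universal constants $c,C>0$ such that the following holds. Let $k\ge1$ and $\Lambda=\log(eG/n)$, and assume that*
$$sL_n^2(\log G)^4\log(2k)\le c,\qquad s^2L_n^2\Lambda\ge C\log(2k).\tag{2.2}$$

*(i) Put*
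$$\varrho^2=c\min\Big\{\frac{s^3L_n^2\Lambda^2}{n\log(2k)},\ 1\Big\}.$$
*For any $k$ fixed likelihood procedures there is a law in $\mathcal P$ under which, with probability at least $0.9$, every penalty $J$ and every prior $\Pi$ among them satisfies*
$$\inf_{d(\beta,\beta^0)\le\varrho}S_J(\beta)\ge\inf_\beta S_J(\beta)+cs\Lambda,\qquad \Pi\{d(\beta,\beta^0)\le\varrho\mid\text{data}\}\le e^{-cs\Lambda}.$$

*(ii) The same holds for $\Sigma$-dependent procedures if the $1$ in $\varrho^2$ is replaced by $\sqrt{s\Lambda/n}$. The law can be chosen with a matrix $\Sigma$ that does not depend on the procedures. If $G=n$ is a power of two, this matrix can be taken to be the identity.*

**Remark 2.1.** All $k$ procedures fail on the same event. The bound therefore covers every rule for choosing among them, including cross-validation and an oracle that knows $\beta^0$. Subject to (2.2), a tuning grid of size polynomial in $G$ reduces $\varrho^2$ by at most a factor of order $\log G$.

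**Remark 2.2.** Let $G=n$ be a power of two, $L_n^2\asymp1/n$ and $C\sqrt n\le s\le cn/(\log n)^4$. Part (ii) gives $\|\widehat\beta-\beta^0\|_2^2\gtrsim\min\{s^3/n^2,\sqrt{s/n}\}$ on a design known to have identity covariance. By Theorem 2.3 below, the rate $s\log n/n$ is attainable on that design.

### 2.4 Procedures Attaining the Rates

Let $\Theta=[-n,n]^{p+1}$. For $\mu\ge0$ define
$$J_\mu(\beta)=\lambda N(\beta)\log G+n\mu\,\beta^T\Sigma\beta\quad\text{on }\Theta,$$
and $J_\mu=\infty$ elsewhere. The prior $\Pi_0$ selects a set $\mathcal I$ of groups with probability proportional to $G^{-\lambda|\mathcal I|}$. It then draws the intercept and the selected coefficients uniformly from $[-n,n]$. Let $\Pi_\mu\propto\exp(-n\mu\beta^T\Sigma\beta)\,\Pi_0$. Thus $J_0$ is an information criterion, and $\Pi_0$ is a complexity prior of the kind used by Castillo *et al.* (2015).

**Theorem 2.3.** *Fix a sufficiently large $\lambda$, depending only on $df_{\max}$. There are $c,C>0$, depending only on $\epsilon,\nu,df_{\max}$, such that under (2.1) each of the following holds with probability at least $1-3/G$, for every law in $\mathcal P$.*

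*(a) For $\mu\in\{0,\sqrt{r_n}\}$, the output of $J_\mu$ or $\Pi_\mu$ satisfies $d^2(\widehat\beta,\beta^0)\le Cr_n(1+F_n)$ and $\mathbb E_x\{\sigma(\eta_{\widehat\beta})-\sigma(\eta_{\beta^0})\}^2\le Cr_n$.*

*(b) For $\mu=\sqrt{r_n}$, it also satisfies $d^2(\widehat\beta,\beta^0)\le C\sqrt{r_n}$.*

*(c) The minimizer of $S_{J_0}$ subject to $\max_i|\eta_\beta(x_i)|\le\log\{(1-\epsilon)/\epsilon\}$ satisfies $d^2(\widehat\beta,\beta^0)\le Cr_n$.*

The estimator in (c) is essentially that of Abramovich and Grinshtein (2016), who analysed it for fixed designs. It serves here as a benchmark. Its constraint depends on the sample, so Theorem 2.2 does not apply to it.

## 3 Why the Choice of Penalty Does Not Matter

This section describes the construction informally, taking $k=1$ and $G\ge n^2$.

First, we hide a weak signal $b$ on about $s$ coordinates, each of size about $\sqrt{\log G/n}$. An accurate estimator cannot locate these coordinates, so most of $x^Tb$ stays in its residuals. Adding a small multiple of $x^Tb$ to the fitted predictor would raise the log-likelihood by order $nr_n$.

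Second, we offer the estimator a way to do this. We build a direction $\xi$ for which $x^T\xi$ has variance of order one. Nearly all of that variance comes from rare design points, whose total probability is about $\pi=1/(snL_n^2)$. Elsewhere $x^T\xi$ is a small multiple of $x^Tb$. The logistic loss grows only linearly, so moving a distance $D$ along $\xi$ costs at most about $nD\sqrt\pi$ on the rare points. The gain exceeds the cost as long as $D^2\lesssim r_n^2/\pi=r_nF_n$.

Third, a penalty could forbid any one such move. We therefore arrange many candidate parameters in a square array. Each candidate is the truth for its own design, and all these designs share the same responses. The penalty and the data assign each candidate a level and a direction, row or column. A true candidate loses to any other one in that direction which has the same direction and no higher level. Only one candidate per row and one per column can escape, apart from a small exceptional set.

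To handle known $\Sigma$, we introduce the second step by a rotation that leaves $\Sigma$ unchanged. Equalizing the remaining second moments costs order $nD^4$. This is affordable when $D^2\lesssim\sqrt{r_n}$, which explains the ceiling in Theorem 2.1(c).

## 4 Discussion

Under the assumptions of Theorem 2.1, the sparsity condition of Meier *et al.* (2008) is necessary, up to its constant, for any likelihood procedure to attain the minimax rate. To go further, one must strengthen the design assumptions or leave this class of procedures, for example by letting the regularization use the observed design.

The scope of the result has several limits.

* It is a worst-case statement. Our designs are constructed for the purpose, and we make no claim about any particular factorial design.
* It concerns the linear predictor. By Theorem 2.3(a), fitted probabilities can converge at rate $r_n$ even when the log-odds are not consistently estimated.
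* It concerns near-global optimizers and posterior mass. It does not cover local optima or posterior means.
* Penalties may use the population normalization (A3), but not the sample, apart from the selection in Remark 2.1. Empirical standardization, adaptive weights and the two-stage Group Lasso/Ridge hybrid are therefore not covered.
* We do not claim that the procedures of Section 2.4 can be computed efficiently.

## A Appendix

### A.1 Proof of Theorem 2.2

We prove (i) and (ii) together. The letters $c,C$ denote universal constants. Two small constants $\kappa$ and $c_0$ are chosen in this order, and the constants in (2.2) are chosen last. In expressions such as $x^T\beta$ the intercept is omitted.

**Step 1: parameters.** Let $m$ be the largest power of two not exceeding $s/3$. Let $l$ be the smallest power of two exceeding $16\log(100k)$. Put
$$\tau^2=\frac\Lambda n,\qquad\delta^2=m\tau^2,\qquad\Delta=n\delta^2=m\Lambda,\qquad\pi=\frac{100}{mnL_n^2},$$
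$$D=c_0\min\Big\{\frac{\delta^2}{\sqrt{l\pi}},\,\bar D\Big\},\qquad\theta=\frac D{32},\qquad\sin\varphi=\frac{\kappa\delta}D,\quad 0<\varphi<\tfrac14,$$
where $\bar D=1$ in case (i) and $\bar D=\sqrt\delta$ in case (ii).

By (2.2) we may assume that $n$, $m/l$, $n/\{m(\log G)^4\}$, $n\pi$ and $\delta^2/(l\pi)$ are as large as we wish, and that $\delta^2(\log G)^3$ is as small as we wish. In particular,
$$2l\pi\le1,\qquad G-3m\ge G/2,\qquad\delta\le\theta/4 .$$
Since $\delta^4/(l\pi)=m^3\Lambda^2L_n^2/(100nl)$, it suffices to prove the theorem with $\varrho=\theta/10$.

**Step 2: the candidates.** Divide the first coordinates of the $G$ groups into blocks I, II and III, of sizes $m$, $m$ and $G-2m$. Split block II into $2l$ equal parts. Let $V$ be the space of vectors supported on block II and constant on each part.

Sylvester's Hadamard matrices give orthonormal bases of blocks I and II with entries $\pm m^{-1/2}$. We choose them so that $2l$ of the basis vectors, $v_1,\dots,v_{2l}$, span $V$. Let $v_0$ be one basis vector of block I. The remaining $m'=2m-2l-1$ basis vectors are denoted by $w$.

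By Hoeffding's inequality and a union bound, there is a set $\mathcal C\subset\{\pm1\}^l$ of $100k$ words whose pairwise inner products lie in $[-l/2,l/2]$. For $a=(a_1,a_2)\in\mathcal C^2$, let $u_a,\xi_a\in V$ take the values $(a_1,a_2)/\sqrt m$ and $(-a_1,a_2)/\sqrt m$ on the $2l$ parts. These are orthogonal unit vectors, and
$$\xi_a^Tu_{a'}\in\begin{cases}[1/4,3/4]&\text{if }a_1'\ne a_1,\ a_2'=a_2,\\ [-3/4,-1/4]&\text{if }a_1'=a_1,\ a_2'\ne a_2.\end{cases}\tag{A.1}$$

**Step 3: the hidden signal.** Fix a sign matrix $A$ with $n$ rows $A_\omega$ and with columns $A^{(j)}$ indexed by block III. We require that, for every set $I$ of at most $n$ columns, the singular values of $A_I$ lie within $C\sqrt{|I|\log(eG/|I|)}$ of $\sqrt n$. A random sign matrix has this property with positive probability, by the singular value bound for sub-Gaussian rows (Vershynin, 2012, Theorem 5.39) and a union bound. If $G=n$ is a power of two, we take columns of a Hadamard matrix instead. The property implies:

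* the singular values lie in $[\sqrt n/2,2\sqrt n]$ when $|I|\le m$;
* $\|A_I\|_{\rm op}\le C_1\sqrt{n\Lambda}$ when $|I|\le n$, for a universal $C_1$;
* distinct columns have inner product at most $C\sqrt{n\log G}$ in absolute value.

Draw $T_1,\dots,T_m$ from block III without replacement, and draw independent fair signs $\chi_j$. With $e_j$ denoting the coordinate vectors, put
$$b=\tau\sum_{j=1}^m\chi_je_{T_j},\qquad g=Ab,\qquad h=\frac{\sqrt\Delta\,g}{\|g\|_2},\qquad q=\frac{A^Th}{n\delta}.$$
Then $\|b\|_2=\delta$ and $\sqrt\Delta/2\le\|g\|_2\le2\sqrt\Delta$. Moreover $q^Tb=\|g\|_2/\sqrt n\le2\delta$.

Let $\mathsf H$ consist of $p-2m$ columns of a Hadamard matrix of order less than $2p\le 2G^2$. Its columns are indexed by all coordinates outside blocks I and II. Call $b$ *regular* if $|x^Tb|\le1/2$ for every row $x$ of $A$ and of $\mathsf H$, and $\|q\|_\infty\le4/\sqrt m$.

The vector $b$ is regular with probability at least $0.99$. Indeed, by Hoeffding's inequality in the signs, the first condition fails with probability at most $6G^2\exp\{-1/(8\delta^2)\}$. The second holds if $\|A^TAb\|_\infty\le2\tau n$. In each coordinate of $A^TAb$, at most one term has size $\tau n$, and the others are at most $C\tau\sqrt{n\log G}$. Hence this fails with probability at most $2G\exp\{-cn/(m\log G)\}$.

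**Step 4: the laws $P_{a,b}$.** Put $(\alpha_1,\alpha_2)=(3/5,4/5)$. In case (i), let $\gamma=1$ and $\psi_1=\psi_2=0$. In case (ii), let $\psi^\circ\in\mathbb R^2$ solve
$$\sum_j\alpha_j\psi_j^\circ=1,\qquad\sum_j\alpha_j\sigma'(\alpha_j)\psi_j^\circ=0 .$$
This is possible because $\sigma'(\alpha_1)\ne\sigma'(\alpha_2)$. Then put $\psi=\gamma\psi^\circ$, where $\gamma\in(0,1)$ solves $\gamma+\gamma^2D^2\|\psi^\circ\|_2^2=1$. In both cases define
$$v_r'=v_r+(v_r^Tu_a)\{\sqrt\gamma\,(u_a-Dv_0)-u_a\},\qquad r=1,\dots,2l .$$
The true parameter has intercept zero and is given by
$$\beta^0=v_0+Du_a+b+(q^Tb)(\tan\varphi)\,\xi_a .$$
It has at most $3m\le s$ active groups. A preliminary predictor $x$ is drawn according to Table 2, whose last column follows by substitution.

| Type | Probability | $x$ | $x^T\beta^0$ |
|---|---|---|---|
| 1 | $1/8$ for each $j=1,2$ | $\alpha_jv_0+D\psi_ju_a$ | $\alpha_j+D^2\psi_j$ |
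| 2 | $1/(8m')$ for each $w$ | $\sqrt{m'}\,w$, multiplied by $\sqrt{1+\gamma D^2}$ if $w$ is in block I | $0$ |
| 3 | $1/8$ | a uniformly chosen row of $\mathsf H$ | $x^Tb$ |
| 4 | $1/(8n)$ for each $\omega$ | $A_\omega+(h_\omega/\delta)\{(\sin\varphi)\xi_a-(1-\cos\varphi)q\}$ | $g_\omega/\cos\varphi$ |
| 5 | $\pi/8$ for each $r$ | $\pi^{-1/2}\big[v_r'-(v_r^T\xi_a)\{(1-\cos\varphi)\xi_a+(\sin\varphi)q\}\big]$ | $0$ |
| 6 | the remainder | $0$ | $0$ |

Table 2: The design.

Draw $y$ with log-odds $x^T\beta^0$, and draw an independent fair sign $\iota$. We report $(x,y)$ if $\iota=1$ and $(-x,1-y)$ otherwise. The reported pair follows the logistic model with parameter $\beta^0$, and its predictor is centred. Its log-likelihood is that of the response $y$ with linear predictor $\iota\beta_0+x^T\beta$. We work with $(\iota,x,y)$ from now on.

To compute the second moments, let $\mathsf M$ have rows $A_\omega/\sqrt n$ and $v_r'$. Consider the orthogonal unit vectors $e=(h/\sqrt\Delta,0)$ and $e'=(0,(v_r^T\xi_a)_r)$. They satisfy $\mathsf M^Te=q$ and $\mathsf M^Te'=\xi_a$. The points of type 4 divided by $\sqrt n$, together with those of type 5 multiplied by $\sqrt\pi$, are the rows of $O\mathsf M$, where
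$$O=I-(1-\cos\varphi)(ee^T+e'e'^T)+(\sin\varphi)(ee'^T-e'e^T).$$
This matrix is orthogonal, so types 4 and 5 contribute $\mathsf M^T\mathsf M/8$. Writing $\mathsf P$ for orthogonal projections, we also have
$$\sum_rv_r'v_r'^T=\mathsf P_V-u_au_a^T+\gamma(u_a-Dv_0)(u_a-Dv_0)^T .$$
Adding the contributions of all types gives
$$8\,\mathbb E[xx^T]=I+\gamma D^2\mathsf P_{\rm I}+\frac{A^TA}n-\mathbf 1_{\text{case (i)}}\,D(u_av_0^T+v_0u_a^T).\tag{A.2}$$

The diagonal of $\mathbb E[xx^T]$ lies in $[1/8,1/4]$ and does not depend on $(a,b)$. One fixed diagonal rescaling therefore gives $\mathbb E[x_gx_g^T]=I_{df_g}$ for all $(a,b)$. After rescaling, the smallest eigenvalue is at least $(1-D)/2\ge1/4$. In case (ii) the whole matrix is independent of $(a,b)$. It becomes the identity when $A$ has orthogonal columns.

Let $b$ be regular. All log-odds in Table 2 then lie in $[-1,1]$, which gives (A1). Put $K_1=(m\pi)^{-1/2}\ge1$. Since $|h_\omega|\le2\delta\sqrt m$, the entries of $x$ in blocks I–III are at most $3K_1$ in absolute value. All other entries are at most $1$. After rescaling,
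$$x_g^Tx_g\le8(9K_1^2+df_{\max})\le nL_n^2 .$$
Thus the rescaled law $P_{a,b}$ belongs to $\mathcal P$. The rescaling leaves $d$ unchanged and can be absorbed into the penalties and priors, so we keep the unscaled coordinates. In case (ii), $\Sigma$ is the same for all $(a,b)$, so the procedures can again be treated as fixed.

Define the compact sets
$$B_a=\{\beta\in\mathbb R^{p+1}:\ \|\beta-v_0-Du_a\|_2\le\theta,\ \ \|A\beta\|_2\le\theta\sqrt n\},$$
where the first norm includes the intercept. They do not depend on $b$. By (A.2), $\|\beta-\beta^0\|_2\le4d$ and $\|A(\beta-\beta^0)\|_2\le3d\sqrt n$. Also $\|\beta^0-v_0-Du_a\|_2\le2\delta$ and $\|A\beta^0\|_2\le2\delta\sqrt n$. Since $\delta\le\theta/4$, under $P_{a,b}$ we have
$$\{\beta:d(\beta,\beta^0)\le\theta/10\}\subset B_a .\tag{A.3}$$

**Step 5: one sample for all candidates.** The last column of Table 2 does not depend on $a$. After drawing $b$, we can therefore draw one collection $\mathcal D$ of types, indices, signs $\iota_i$ and responses $y_i$ which gives a sample from $P_{a,b}$ for every $a$. Let $\ell_a$ be the corresponding log-likelihood.

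Put $z_i=\alpha_jv_0$ for type 1, $z_i=A_\omega$ for type 4, and $z_i=x_i$ for types 2, 3 and 6. These vectors are functions of $\mathcal D$. Let $\Phi(\beta,t)$ be the negative log-likelihood of the observations not of type 5, computed with linear predictor $\iota_i\beta_0+z_i^T\beta$, to which $th_{\omega(i)}$ is added for type 4. Define
$$\Phi(\beta)=\Phi(\beta,0),\qquad U(\beta)=\sum_{i\text{ of type }4}\{y_i-\sigma(\iota_i\beta_0+z_i^T\beta)\}h_{\omega(i)} .$$
Neither function depends on $a$, and $\Phi(\beta)$ depends on $\mathcal D$ only.

Let $n_\omega$ and $N_r$ count the observations at the points of types 4 and 5. Let $Z_T$ contain the coordinates $T_1,\dots,T_m$ of the $z_i$ of types 3 and 4. Let $\mathcal E$ be the event that $b$ is regular and the following hold.

* (E1) $\|Z_T\|_{\rm op}^2\le3n$.
* (E2) $\max_\omega n_\omega\le\log n$ and $\sum_\omega n_\omega^4\le Cn$.
* (E3) $\sum_\omega n_\omega h_\omega^2\le C\Delta$ and $\sum_rN_r^2\le Cl(n\pi)^2$.
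* (E4) $\sum_{\text{type }4}(y_i-1/2)h_{\omega(i)}\ge\Delta/100$.
* (E5) The sums over type 1 observations of $\psi_j\{y_i-\sigma(\alpha_j)\}$, of $\psi_j\sigma'(\alpha_j)\iota_i$ and of $\psi_j\sigma'(\alpha_j)\alpha_j$, where $j=j(i)$, are at most $C(\sqrt n+nD^2)$ in absolute value.

We have $\mathbb P[\mathcal E]\ge0.95$, for the following reasons.

For (E1), the contribution of one observation has squared norm at most $m$ and second moment matrix at most $I$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives failure probability at most $m(e/3)^{3n/m}$. Conditions (E2) and (E3) follow from Markov's inequality and $\mathbb P[n_\omega\ge j]\le1/j!$.

For regular $b$, the sum in (E4) has mean at least $g^Th/40\ge\Delta/80$, because $\sigma(t)-1/2\ge t/5$ on $[0,1]$. Its variance is at most $\Delta/32$. The sums in (E5) have means $O(nD^2)$, $0$ and $0$, and variances $O(n)$. Chebyshev's inequality gives both conditions.

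On $\mathcal E$, convexity and $\sigma'\le1/4$ give
$$\Phi(\beta)-tU(\beta)\le\Phi(\beta,t)\le\Phi(\beta)-tU(\beta)+Ct^2\Delta .\tag{A.4}$$
At a point of type 4 we have $x^T\beta=A_\omega^T\beta+h_\omega t_a(\beta)$, where
$$t_a(\beta)=\kappa\,\xi_a^T\beta/D-(1-\cos\varphi)\,q^T\beta/\delta .$$
On every $B_{a'}$ we have $|q^T\beta|\le\theta$, and hence $|t_a(\beta)-\kappa\xi_a^Tu_{a'}|\le\kappa/16$. With (A.1), this yields
$$|t_a|\le\kappa/16\ \text{ on }B_a,\qquad t_a\in[\kappa/8,\kappa]\ \text{ or }\ t_a\in[-\kappa,-\kappa/8]\ \text{ on }B_{a'},\tag{A.5}$$
in the first and second cases of (A.1), respectively.

**Lemma A.1.** *On $\mathcal E$, for all $a,a'$ and all $\beta\in B_{a'}$,*
$$\Big|-\ell_a(\beta)-\Phi\{\beta,t_a(\beta)\}-(\log2)\sum_rN_r\Big|\le Cc_0\Delta .$$

*Proof.* The difference comes from types 5 and 1.

Write $\eta_r=|\beta_0|+|x^T\beta|$ at the $r$th point of type 5. We have $\|\mathsf P_V\beta\|_2\le2D$, $|v_0^T\beta|\le2$ and $|q^T\beta|,|\beta_0|\le\theta$. Together with $2l\pi\le1$, this gives $\sum_r\pi\eta_r^2\le CD^2$. The loss is 1-Lipschitz and equals $\log2$ at zero. By (E3), type 5 contributes at most
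$$\sum_rN_r\eta_r\le CnD\sqrt{l\pi}\le Cc_0\Delta .$$

Type 1 contributes only in case (ii). There the linear predictor is shifted by $\psi_jt$, with $t=Du_a^T\beta$ and $|t|\le2D^2$. On $B_{a'}$,
$$\sigma(\iota_i\beta_0+\alpha_jv_0^T\beta)=\sigma(\alpha_j)+\sigma'(\alpha_j)\{\iota_i\beta_0+\alpha_j(v_0^T\beta-1)\}+O(\theta^2).$$
By (E5), the derivative of the loss in $t$ at zero is at most $C(\sqrt n+nD^2)$ in absolute value. The second derivative is at most $Cn$. The contribution is therefore at most $C(\sqrt nD^2+nD^4)$. This is at most $Cc_0\Delta$, since $D^2\le c_0^2\delta$ and $\Delta\ge1$. ∎

**Step 6: the hidden signal stays in the residuals.**

**Lemma A.2.** *Fix $a$. Let $\beta^\circ\in B_a$ be any function of $\mathcal D$ and of independent randomization. Then*
$$\mathbb P[\mathcal E,\ U(\beta^\circ)<\Delta/200]\le\frac1{1000k}.$$

*Proof.* Let $f_\omega$ be the sum of $\sigma(\iota_i\beta^\circ_0+A_\omega^T\beta^\circ)-1/2$ over the type 4 observations with index $\omega$. Set $f=0$ if (E2) fails. On $\mathcal E$, we have $U(\beta^\circ)\ge\Delta/100-f^Th$.

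We have $|f_\omega|\le n_\omega\min(1,|\beta_0^\circ|+|A_\omega^T\beta^\circ|)$, and the squares of these minima sum to at most $4n\theta^2$. The two parts of (E2), the second with the Cauchy–Schwarz inequality, give
$$\|f\|_2\le\theta_1\sqrt n,\qquad\theta_1=C\min(\theta\log n,\sqrt\theta).$$
For $j$ in block III, put
$$H_j=\frac{|f^TA^{(j)}|}{C_1\theta_1\sqrt{n\Lambda}},\qquad\bar H_j=H_j\mathbf 1\{H_j>1\},\qquad Y_j=e^{\bar H_j/\sqrt n}-1 .$$
The sum of $H_j^2$ over any set of at most $n$ columns is at most $n$. Hence fewer than $n$ of the $H_j$ exceed one, and $\sum_j\bar H_j^2\le n$. It follows that $\sum_jY_j^2\le4$.

For $I\subset\{1,\dots,m\}$, let $\mathbb P_I$ be the law obtained by deleting the terms $j\in I$ from $b$ when generating the responses. Let $W_I=d\mathbb P/d\mathbb P_I$. A shift $t$ in the log-odds of a Bernoulli variable has a likelihood ratio with second moment at most $e^{t^2/4}$, because $\sigma'\le1/4$. On (E1), the squared shifts sum to at most $3n\tau^2|I|/\cos^2\varphi\le4\Lambda|I|$. Since (E1) does not involve the responses,
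$$\mathbb E_I[\mathbf 1_{\rm(E1)}W_I^2]\le e^{\Lambda|I|}.$$

Under $\mathbb P_I$, condition on $\mathcal D$, the randomization and $(T_j,\chi_j)_{j\notin I}$. This fixes all $Y_j$. The $T_j$ with $j\in I$ are then drawn one after another, each uniformly from at least $G/2$ columns. Hence $\mathbb E_I\prod_{j\in I}Y_{T_j}^2\le(8/G)^{|I|}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbf 1_{\rm(E1)}\prod_{j\in I}Y_{T_j}\Big]\le(8e^\Lambda/G)^{|I|/2}\le(5/\sqrt n)^{|I|}.$$
Summing over $I$ gives
$$\mathbb E\Big[\mathbf 1_{\rm(E1)}\exp\Big(\sum_{j=1}^m\bar H_{T_j}/\sqrt n\Big)\Big]\le e^{5m/\sqrt n}.$$

On the other hand,
$$|f^Th|\le2|f^Tg|\le2C_1\theta_1\Lambda\Big(m+\sum_{j=1}^m\bar H_{T_j}\Big).$$
For small $c_0$, the number $\theta_1$ is small. Markov's inequality then gives
$$\mathbb P[{\rm(E1)},\ |f^Th|>\Delta/200]\le\exp\Big\{-\frac m{\sqrt n}\Big(\frac1{400C_1\theta_1}-6\Big)\Big\}\le\exp\Big(-\frac{cm}{\theta_1\sqrt n}\Big).$$
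Finally, $\theta\le\delta^2/\sqrt{l\pi}$ implies
$$\frac m{\theta_1\sqrt n}\ge\frac{c\sqrt{l\,n\pi}}{\Lambda\log n}\ge c\sqrt{\frac l{mL_n^2(\log G)^4}} .$$
By (2.2) and $l\ge\log(2k)$, this is as large a multiple of $\log(2k)$ as we wish. ∎

**Step 7: comparing the candidates.** Fix one of the $k$ procedures. For a set $B$ and a function $\Psi$, put
$$M_B(\Psi)=\inf_B(J+\Psi)\qquad\text{or}\qquad M_B(\Psi)=-\log\int_Be^{-\Psi}\,d\Pi ,$$
according to its kind. In both cases $M_B$ is increasing in $\Psi$, decreasing in $B$, and commutes with adding constants. It also satisfies
$$M_B\Big(\frac{\Psi_1+\Psi_2}2\Big)\ge\frac{M_B(\Psi_1)+M_B(\Psi_2)}2,\qquad M_B\{\min(\Psi_1,\Psi_2)\}\ge\min_{j=1,2}M_B(\Psi_j)-1.\tag{A.6}$$

Write $M_a=M_{B_a}$ and $\Gamma=\kappa\Delta/2000$. Say that $a$ *loses* if
$$M_a(-\ell_a)\ge M_{\mathbb R^{p+1}}(-\ell_a)+\Gamma/4 .$$
By (A.3), this is the conclusion of the theorem for this procedure under $P_{a,b}$. If $J\equiv\infty$ on $B_a$, or $\Pi(B_a)=0$, then $a$ always loses. We disregard such $a$. For the others, $M_a$ is finite on continuous functions.

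Let $U^+$ and $U^-$ be the positive and negative parts of $U$. Define the *level*
$$E_a=\min\{M_a(\Phi-\kappa U^+/8),\ M_a(\Phi-\kappa U^-/8)\},$$
and give $a$ a *sign* $+$ or $-$ that attains this minimum. Call $a$ *good* if $E_a\le M_a(\Phi)-\Gamma$. We claim that
$$\mathbb P[\mathcal E,\ a\text{ is not good}]\le\frac2{1000k}.\tag{A.7}$$

For a penalty, choose $\beta^\circ\in B_a$ as a function of $\mathcal D$ with $(J+\Phi)(\beta^\circ)\le M_a(\Phi)+1$. If $U(\beta^\circ)\ge\Delta/200$, then $E_a\le M_a(\Phi)+1-\kappa\Delta/1600$, so $a$ is good. For a prior, draw $\beta^\circ$ from the law proportional to $e^{-\Phi}\Pi$ on $B_a$. The same bound on $E_a$ holds whenever this law gives mass at least $1/2$ to $\{U\ge\Delta/200\}$. In both cases Lemma A.2 proves (A.7).

Now work on $\mathcal E$, and let $a$ be good. By (A.4) and (A.5), on $B_a$ we have
$$\Phi(\cdot,t_a)\ge\Phi-\kappa|U|/16=\tfrac12\Phi+\tfrac12\min(\Phi-\kappa U^+/8,\ \Phi-\kappa U^-/8).$$
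By (A.6),
$$M_a\{\Phi(\cdot,t_a)\}\ge E_a+\Gamma/2-1.\tag{A.8}$$

Suppose that $a'\ne a$ is good, has sign $+$, and satisfies $a_2'=a_2$. On $B_{a'}$ we have $t_a\ge\kappa/8$, so
$$\Phi-\kappa U^+/8\ge\min(\Phi-t_aU,\ \Phi).$$
Therefore $E_{a'}+1\ge\min\{M_{a'}(\Phi-t_aU),M_{a'}(\Phi)\}$. The second entry is at least $E_{a'}+\Gamma>E_{a'}+1$, so the first is at most $E_{a'}+1$. By (A.4),
$$M_{a'}\{\Phi(\cdot,t_a)\}\le E_{a'}+1+C\kappa^2\Delta.\tag{A.9}$$
The same argument gives (A.9) when $a'\ne a$ is good, has sign $-$, and satisfies $a_1'=a_1$.

If in addition $E_{a'}\le E_a$, then (A.8), (A.9) and Lemma A.1 give
$$M_a(-\ell_a)-M_{a'}(-\ell_a)\ge\Gamma/2-2-C\kappa^2\Delta-Cc_0\Delta\ge\Gamma/4 .$$
The last inequality holds on choosing first $\kappa$ and then $c_0$ small, since $\Delta$ is large. Thus $a$ loses.

It follows that, among the good candidates with sign $+$ and a given second word, at most one fails to lose. The same is true for sign $-$ and a given first word. So at most $2|\mathcal C|$ of the $|\mathcal C|^2$ candidates are good and fail to lose.

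Finally, draw $a$ uniformly from $\mathcal C^2$, independently of $(b,\mathcal D)$. By (A.7) and a union bound, the probability that $\mathcal E$ holds and $a$ loses for all $k$ procedures is at least
$$0.95-k\Big(\frac2{100k}+\frac2{1000k}\Big)>0.9 .$$
For some pair $(a,b)$ the conditional probability is therefore at least $0.9$. This $b$ is regular, so $P_{a,b}\in\mathcal P$. ∎

### A.2 Proof of Theorem 2.3

Constants may now depend on $\epsilon,\nu,df_{\max}$. Put $K^2=nL_n^2$ and $B=\log\{(1-\epsilon)/\epsilon\}$. By (2.1), $n$ is large, $r_n$ is small and $K^2\le n$. In particular $\|\beta^0\|_2\le B/\nu\le n-1$.

Write $f=\eta_\beta-\eta_{\beta^0}$, $d=d(\beta,\beta^0)$ and $\rho(t)=\min(t,t^2)$. Let $f_i^-$ be the negative part of $(2y_i-1)f(x_i)$, and put
$$Z=\ell(\beta)-\ell(\beta^0),\qquad W=\sum_{i=1}^n\rho(f_i^-),\qquad H^2=\mathbb E_x\min(1,f^2).$$

**Step 1: a likelihood inequality.** We strengthen the usual Hellinger affinity argument (see Barron *et al.*, 1999) by including the term $W$.

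Let $\zeta$ be the log-likelihood ratio of one observation. By (A1), $\mathbb E[e^{\zeta/2}\mid x]\le1-c\min(1,f^2)$. When $f^->0$, we have $e^\zeta\le e^{-|f|}/\epsilon$. Hence, for $0<c_1\le1/2$,
$$\mathbb E[e^{\zeta/2}\{e^{c_1\rho(f^-)/2}-1\}\mid x]\le\epsilon^{-1/2}c_1\rho(|f|)e^{-|f|/4}\le Cc_1\min(1,f^2).$$
For small $c_1$ it follows that $\mathbb E\exp\{(Z+c_1W+c_1nH^2)/2\}\le1$ for each $\beta$.

Take the grid of mesh $n^{-3}$ in $\Theta$. It has at most $G^j(3n^4)^{j\,df_{\max}+1}$ points with $j$ active groups. Rounding towards zero does not increase $N(\beta)$, and it changes $Z+c_1W+c_1nH^2$ by at most $5\{N(\beta)+1\}$. By Markov's inequality and a union bound, with probability at least $1-1/G$,
$$Z+c_1W+c_1nH^2\le C_2\{N(\beta)+1\}\log G\qquad\text{for all }\beta\in\Theta,\tag{A.10}$$
where $C_2$ depends only on $df_{\max}$. We fix $\lambda=C_2+2$.

**Step 2: bounds for the output.** Let $\Omega=n\mu(\mathbb E\eta_\beta^2-\mathbb E\eta_{\beta^0}^2)$. Since $|f|\le\min(1,|f|)(1+|f|)$, we have $\mathbb E|f|\le H(1+d)$. As $\mu^2\le r_n$ is small,
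$$\Omega\ge n\mu d^2-2n\mu BH(1+d)\ge\tfrac12n\mu d^2-\tfrac12c_1nH^2-Cs\log G .$$
Put
$$Q=c_1W+\tfrac12c_1nH^2+\tfrac12n\mu d^2+N(\beta)\log G .$$
By (A.10),
$$Z-\Omega+Q\le(\lambda-1)N(\beta)\log G+Cs\log G\qquad\text{on }\Theta.\tag{A.11}$$

For the penalized estimators, including the constrained one, comparison with $\beta^0$ gives $Z-\Omega\ge\lambda\{N(\widehat\beta)-s\}\log G-1$. Hence
$$Q(\widehat\beta)\le Cs\log G.\tag{A.12}$$

For the posterior, (A.11) gives
$$\int e^{Z-\Omega+Q}\,d\Pi_0\le G^{Cs}(1+1/G)^G .$$
Consider the vectors with the same active groups as $\beta^0$ and within $n^{-3}$ of it in each coordinate. They have $\Pi_0$-mass at least $G^{-Cs}$ and satisfy $|Z|+|\Omega|\le Cs$. So $\int e^{Z-\Omega}\,d\Pi_0\ge G^{-Cs}$, and the posterior mean of $e^Q$ is at most $G^{Cs}$. By Markov's inequality, (A.12) holds with posterior probability at least $1-1/G$.

Inequality (A.12) proves (b) and the second assertion of (a). It also gives $N(\widehat\beta)\le Cs$ and $W\le Cnr_n$.

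**Step 3: from $W$ to $d^2$.** We use Theorem 1 of Srebro *et al.* (2010). Consider a non-negative loss that is bounded by $b_0$ and has a 2-Lipschitz derivative, and a function class with worst-case Rademacher complexity $\mathcal R_n$. The theorem implies that, with probability at least $1-1/G$ and uniformly over the class, the risk is at most twice the empirical risk plus
$$C\{\mathcal R_n^2(\log n)^3+b_0\log G/n\}.$$

If $N(\beta)\le Cs$, then (A2) gives $\|\beta-\beta^0\|_1\le C\sqrt s\,d$. Apply the theorem to the loss $(f^-)^2$ and to the linear functions whose coefficients have $\ell_1$-norm at most $C\sqrt s$. Here $b_0\le CK^2s$ and $\mathcal R_n^2\le CK^2s\log G/n$. The remainder is at most $CsL_n^2(\log G)^4$, which is at most $\epsilon/2$ by (2.1). By (A1), $\mathbb E(f^-)^2\ge\epsilon d^2$. Applying the bound to $f/d$, we obtain
$$d^2\le\frac4{\epsilon n}\sum_{i=1}^n(f_i^-)^2\qquad\text{whenever }N(\beta)\le Cs .$$

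Now $t^2\le(1+t)\rho(t)$ for $t\ge0$, so the output satisfies
$$d^2\le Cr_n\{1+\max_i|f(x_i)|\}.$$
For the constrained estimator the maximum is at most $2B$, which proves (c). In general it is at most $CK\sqrt s\,d$. Solving the resulting quadratic inequality gives
$$d^2\le C(r_n+K^2sr_n^2)=Cr_n(1+F_n),$$
which completes the proof of (a). ∎

### A.3 Proof of Theorem 2.1

The upper bounds follow from Theorem 2.3. For the ceiling in (b), use the penalty or prior that forces $\widehat\beta=0$. Its error is at most $B^2$ by (A1).

The lower bound in (a) is a standard application of Fano's inequality. Let $x$ be a uniformly chosen row of a Hadamard matrix of order less than $2p$, restricted to $p$ columns and multiplied by a fair sign. Then $\Sigma=I$. Choose $s$ groups at random, and give their first coordinates independent values $\pm\tau$, where now $\tau^2=c_3\log G/n$.

The mutual information between $\beta^0$ and the sample is at most $ns\tau^2/8$. Two such parameters in a common ball of squared radius $s\tau^2/16$ share at least half of their support. Every such ball therefore has prior mass at most $2^s(s/G)^{s/2}\le G^{-s/8}$. For small $c_3$, Fano's inequality shows that any estimator has $d^2>s\tau^2/16$ with probability at least $3/4$. By Hoeffding's inequality and (2.1), (A1) fails with prior probability at most $1/4$. Hence some law in $\mathcal P$ gives $d^2\ge cr_n$ with probability at least $1/2$.

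When $F_n$ is bounded by a constant, this also gives the lower bounds in (b) and (c). Otherwise apply Theorem 2.2 with $k=1$. Since $G\ge n^2$, we have $\Lambda\ge\frac12\log G$, so that
$$s^3L_n^2\Lambda^2/n\ge r_nF_n/4,\qquad s\Lambda/n\ge r_n/2 .$$
By (2.2), $cs\Lambda$ is large. The output of either kind of procedure therefore has $d>\varrho$ with probability at least $1/2$. ∎
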